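# On the Statistical Cost of Learning the Landscape Hessian from the Winners of an Evolution Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many function evaluations are needed to learn a Hessian $H$, up to scale, from the winners of $(1,\lambda)$-selection about a quadratic optimum. We first show that the winners' covariance matrix identifies $H$ exactly for every $\lambda\ge2$. We then show that no other statistic of the winners, and no adaptive choice of population sizes, can save more than an absolute constant factor. Let $\Delta_1\ge\dots\ge\Delta_n$ be the eigenvalues of $H$, with $n\ge4$, and let $s_k^2=\sum_{i\ge k}\Delta_i^2$. The local minimax cost of relative error $\varepsilon$ is
$$\Theta\Big(\sqrt{s_1s_2s_3s_4}\,(\operatorname{tr}H^{-1})^2/\varepsilon^2\Big)$$
evaluations. It is attained at a population size of order $\sqrt{s_1s_2s_3/s_4^3}$, which can be found from the winners themselves. All bounds are non-asymptotic.

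## 1 Introduction

Evolution Strategies (ESs) extract second-order information from the individuals that they select. Shir, Roslund and Yehudayoff [1] isolated this effect in a model without adaptation. Isotropic mutations are drawn about the optimum, and only the winner of each generation is stored. They proved that the winners' covariance $C$ commutes with the Hessian $H$, and observed numerically that it is not the inverse of $H$. Shir and Yehudayoff [2,3] then proved that $C$ becomes proportional to $H^{-1}$ as $\lambda\to\infty$, even when sampling away from the optimum. They also bounded the number of winners needed to estimate the entries of $C$. Other results on Hessian learning adapt the mutation distribution, using infinite populations [4] or curvature estimates built from function values [5].

These results do not say how much the winners reveal at a finite $\lambda$, or at what price. As Section 6 shows, reading $C^{-1}$ as the Hessian can require $\lambda$ exponential in the dimension, even for condition number 2. To our knowledge, no lower bound for learning from winners was known.

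This study determines the price for each Hessian, up to absolute constants. Theorem 3 gives the number of generations at a fixed $\lambda$, and Theorem 4 gives the number of evaluations when $\lambda$ may be chosen. For condition number 2, the exponential cost drops to $\Theta(n^3/\varepsilon^2)$, attained at $\lambda=2$. Large populations are worth their cost only when at most three directions dominate the spectrum.

The closest inverse problem that we know is that of Palombi, Toti and Filippini [6], who reconstruct a Gaussian covariance from its truncation to a known ball. Our identification argument is modeled on Chow's proof that a threshold function is determined by its low-degree moments [7]. We also use exponential tilting, Gaussian integration by parts and Assouad's method [8], all of which are standard.

Section 2 sets up the model. Section 3 derives an exact formula for $C$ and defines the estimator. Section 4 contains the analytic estimates, and Section 5 proves the two complexity theorems. Section 6 evaluates them on specific landscapes, and Section 7 concludes.

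## 2 Learning from Winners Alone

Our *research question* is the following:

> If only the winners are stored, how many evaluations does the best possible learner need to recover the Hessian? Which population size should it use, and does it need more than the covariance matrix?

### 2.1 Model and Measure of Error

Let $J(x)=x^THx$ on $\mathbb R^n$, $n\ge2$, where $H$ has eigenvalues $\Delta_1\ge\dots\ge\Delta_n>0$. A generation draws $\lambda\ge2$ independent copies of $z\sim\mathcal N(0,I)$ and costs $\lambda$ evaluations. It reveals only the copy $y$ with the smallest value of $J$. Since $\mathbb Ey=0$, we put
$$C=C(H)=\mathbb E\,yy^T,\qquad C^{\rm stat}=\frac1N\sum_{k=1}^N y^{(k)}y^{(k)T},$$
where $y^{(1)},\dots,y^{(N)}$ are the winners of $N$ generations.

Selection depends only on the *shape* of $H$, that is, on $H$ up to a positive factor. We measure error by
$$d(H,H')=\min_{\alpha>0}\big\|\log(\alpha H^{-1/2}H'H^{-1/2})\big\|_F .$$
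This is the usual complete Riemannian distance on shapes. A path through $H$ with velocity $D$ has *speed* $\min_b\|H^{-1/2}DH^{-1/2}-bI\|_F$.

A procedure **$\varepsilon$-learns near $H$** if, for every true Hessian $H'$ with $d(H,H')\le1$, its output is within $\varepsilon$ of $H'$ with probability at least $2/3$. Our lower bounds allow the procedure to know $H$.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For a nonincreasing positive vector $a$, write $s_k(a)=(\sum_{i\ge k}a_i^2)^{1/2}$, and let $s_k=s_k(\Delta)$. For $n\ge4$ put $S=\sqrt{s_1s_2s_3s_4}$. Coordinates refer to an eigenbasis of $H$.

### 2.2 Probability Functions of Gaussian Quadratic Forms

Let $F$ and $f$ be the CDF and PDF of $J(z)$, and let $\bar F=1-F$. Let $f_a$ be the PDF of $\sum a_iz_i^2$. We use four known facts.

* **(F1)** $\|f_a\|_\infty\lesssim(s_1(a)s_2(a))^{-1/2}$ [9, Theorem 1].
* **(F2)** $f_a$ is unimodal. Indeed, sums of independent Gamma variables are self-decomposable, and self-decomposable laws are unimodal [10].
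* **(F3)** $\Phi^{-1}\circ F$ is concave, where $\Phi$ is the normal CDF. This is Ehrhard's inequality [11] for the sublevel sets of $J$. Consequently $f/F$ is nonincreasing, and $f\lesssim f(\text{median})\,\bar F^{1/2}$ to the right of the median.
* **(F4)** Size-biasing $\chi^2_1$ gives $\chi^2_3$. Hence $\mathbb E[z_i^2h(J(z))]=\mathbb E\,h(J(z)+T_i)$, where $T_i$ is an independent exponential variable of mean $2\Delta_i$. Likewise, the weight $z_i^2z_j^2$ with $i\ne j$ adds $T_i+T_j$. The weight $z_i^4/3$ adds two independent copies of $T_i$.

Below, TV and Lip denote the total variation and the Lipschitz constant of a function on $\mathbb R$.

**Lemma 1.** *For $X\in\mathbb R^n$, let $q_a$ be the density of the signed measure $A\mapsto\mathbb E[\sum X_i(z_i^2-1);\ \sum a_iz_i^2\in A]$.*

*(a) We have $\|f_a\|_\infty+\mathrm{TV}(f_a)\lesssim(s_1(a)s_2(a))^{-1/2}$. If $n\ge4$, then $\mathrm{Lip}(f_a)\lesssim(s_1(a)\cdots s_4(a))^{-1/2}$. The same bounds, multiplied by $|X|$, hold for $q_a$.*

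*(b) We have $f_a\gtrsim1/|a|$ within distance $|a|/32$ of the mean.*

*(c) If $a_1\le1$, then $f_a$ gives mass $\lesssim1/|a|$ to every unit interval.*

*Proof.* (a) The first bound follows from (F1) and (F2). For the second, split the coordinates by parity, so that $f_a=f_{\rm odd}*f_{\rm even}$. Then
$$\mathrm{Lip}(f_a)\le\|f_{\rm odd}\|_\infty\mathrm{TV}(f_{\rm even})\lesssim(s_1(a)s_3(a))^{-1/2}(s_2(a)s_4(a))^{-1/2}.$$

By (F4), an index $i\le4$ contributes to $q_a$ the convolution of $f_a$ with a signed measure of norm at most $2|X_i|$. Split the indices $i\ge5$ into two blocks by parity. Each block contributes the density of the form in the remaining coordinates, convolved with a signed measure of norm at most $\sqrt2|X|$. Deleting a block at most halves each of $s_1(a)^2,\dots,s_4(a)^2$, so the bounds for $q_a$ follow.

(b) The standardized form $\xi$ has $\mathbb E\xi^4\le15$, so Hölder's inequality gives $\mathbb E\xi_\pm\ge1/8$. Hence each of the events $\pm\xi\in[1/32,32]$ has probability at least $1/512$. Each of the two intervals therefore contains a point where the density of $\xi$ is $\gtrsim1$. Now apply (F2).

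(c) This is trivial if $|a|\le2$. Otherwise $s_2(a)\asymp|a|$, and (F1) applies. ∎

For $t>0$ define
$$\pi_i(t)=\frac{t\Delta_i}{1+t\Delta_i},\quad\sigma(t)=|\pi(t)|,\quad m_t=\frac1t\sum_i\pi_i(t),\quad\Lambda(t)=\sigma(t)\prod_i\big[(1+t\Delta_i)e^{-\pi_i(t)}\big]^{1/2}.$$
Reweighting the Gaussian law by $e^{-tJ/2}$ changes its covariance to $(I+tH)^{-1}$ and preserves its conditional laws given $J$. In particular,
$$f(\psi)=\frac{\sigma(t)}{\Lambda(t)}\,e^{t(\psi-m_t)/2}f_a(\psi),\qquad a_i=\frac{\Delta_i}{1+t\Delta_i},\tag{1}$$
and $f_a$ has mean $m_t$.

**Lemma 2.** *(a) The function $\Lambda(t)/\sqrt t$ is nondecreasing, and $\Lambda\ge\sigma e^{\sigma^2/4}$. If $\pi_1\le1/2$, then $\Lambda\le\sigma e^{\sigma^2/2}$. In particular, $\Lambda\ge1$ implies $\sigma\ge1/2$.*

*(b) For $k\le\min(4,n)$ and a fixed $K\ge1$, we have $\Lambda(K/s_k)\ge1/2$ and $\Lambda(K/s_k)\asymp_K\prod_{i<k}(s_i/s_k)^{1/2}$.*

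*(c) If $\Lambda(t)\ge1$, then $F(m_t)\asymp1/\Lambda(t)$, and $f\gtrsim t/\Lambda(t)$ on $[m_t-\frac1{64t},m_t]$.*

*Proof.* (a) We have
$$\frac{d\log\Lambda}{d\log t}=\frac{\sigma^2}2+\frac{\sum\pi_i^2(1-\pi_i)}{\sigma^2}\ge\frac{\pi_1^2}2+1-\pi_1\ge\frac12 .$$
Also, $-\log(1-p)-p$ is at least $p^2/2$ on $[0,1)$, and at most $p^2$ on $[0,1/2]$.

(b) Here $1/4\le\sigma^2\le3+K^2$. The brackets with $i\ge k$ have product between $1$ and $e^{K^2}$. For $i<k$ we have $1+\Delta_i/s_k\asymp s_i/s_k$.

(c) The lower bounds follow from Eq. 1 and Lemma 1(b). For the upper bound, integrate Eq. 1 over consecutive intervals of length $1/t$ and apply Lemma 1(c) to $\pi(t)$. ∎

The **tilt** of $(H,\lambda)$ is the solution $t$ of $\Lambda(t)=\lambda$. From now on, $\pi_i$ and $\sigma$ are evaluated there. Lemma 2 gives
$$\sigma\ge\tfrac12,\qquad ts_1\le4\lambda^2,\qquad ts_k\gtrsim\min\Big(1,\ \lambda^2\prod_{i<k}\frac{s_k}{s_i}\Big)\quad(k\le\min(4,n)).\tag{2}$$

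Call $(H,\lambda)$ **regular** if $ts_2\gtrsim1$. Estimates for regular pairs depend on the constant in this condition, which is absolute in every application. By Eq. 2, the condition $\lambda^2\gtrsim s_1/s_2$ implies regularity. Regularity gives $s_2(\pi)\ge\frac12\min(1,ts_2)\gtrsim1$, and hence $s_2(\pi)\asymp\sigma$.

Since $\Lambda$ increases in each product $t\Delta_i$, moving $H$ by distance at most 1 changes these products by bounded factors. In particular, such a move preserves regularity.

## 3 Covariance Matrix Inversion

The winner has density $w(J(x))$ with respect to the Gaussian law, where $w=\lambda\bar F^{\lambda-1}$ [1]. Put
$$g=-w'=\lambda(\lambda-1)\bar F^{\lambda-2}f .$$
Let $U$ be the **margin**: the runner-up's value of $J$ minus the winner's. Its density is
$$\rho(u)=\int f(\psi-u)g(\psi)\,d\psi=\mathbb E\,g(J(z)+u),\qquad u>0.\tag{3}$$

**Theorem 1.** *For every $\lambda\ge2$,*
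$$\boxed{\,C=I-\mathbb E\exp\big(-\tfrac12UH^{-1}\big)\,}\tag{4}$$

*Proof.* The off-diagonal entries vanish by sign symmetry, as in [1]. Let $J_1,\dots,J_\lambda$ be the values in one generation. By (F4),
$$\mathbb Ey_i^2=\lambda\Pr\Big\{J_1+T_i<\min_{k\ge2}J_k\Big\}=\Pr\{T_i<U\}=1-\mathbb Ee^{-U/2\Delta_i}.\qquad∎$$

Write $c_i=C_{ii}$ and $p_i=1-c_i$. Note that $1>p_1\ge\dots\ge p_n>0$. The same argument gives, for all $i$ and $j$,
$$\mathbb E\,y_i^2y_j^2\le3\,\mathbb E\big[\min(1,U/2\Delta_i)\min(1,U/2\Delta_j)\big].\tag{5}$$

**Theorem 2.** *For every $\lambda\ge2$, the shape of $C(H)^{-1}-I$ determines the shape of $H$.*

*Proof.* Suppose that $H$ and $H'$ are not proportional. Then their quadratic forms rank some pair of points in strictly opposite orders. Hence their winners $y,y'$ from a common population differ with positive probability, and
$$\operatorname{tr}HC(H')=\mathbb EJ(y')>\mathbb EJ(y)=\operatorname{tr}HC(H).$$
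If $C(H')^{-1}-I=\alpha(C(H)^{-1}-I)$, we may assume $\alpha\ge1$ by symmetry. Then $C(H')\preceq C(H)$, a contradiction. ∎

Our **estimator** $\hat H$ is the unique shape satisfying
$$\boxed{\,C(\hat H)^{-1}-I=\alpha\big((C^{\rm stat})^{-1}-I\big)\quad\text{for some }\alpha>0\,}\tag{6}$$
If there is no such shape, we set $\hat H=I$. The estimator uses only $C^{\rm stat}$ and $\lambda$.

## 4 Analytic Estimates

In Sections 4.1 and 4.2 we scale $H$ so that $t=1$. Thus $\pi_i=\Delta_i/(1+\Delta_i)$. Let $W=[m_1-\frac1{128},m_1]$.

### 4.1 The Distribution of the Margin

Levels above $m_1$ need a weaker tilt. By Lemma 2(c), fix $K_0\ge2$ such that $F(m_\tau)\ge1/(K_0\Lambda(\tau))$ whenever $\Lambda(\tau)\ge1$. For a level $\psi$, put
$$\nu=\nu(\psi)=\max(1,K_0\lambda F(\psi)).$$
If $\nu\le\lambda$, define $\tau=\tau(\psi)$ by $\Lambda(\tau)=\lambda/\nu$. Then
$$\nu^{-2}\le\tau\le1,\qquad\psi\le m_\tau.\tag{7}$$
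If $\nu>\lambda$, put $\tau=0$.

**Lemma 3.** *(a) We always have $g\gtrsim\lambda$ on $W$, $\rho\gtrsim1$ on $(0,\frac1{128}]$, and $\mathbb EU^2\lesssim1$. Consequently*
$$p_i\gtrsim\pi_i,\qquad c_i\asymp1-\pi_i,\qquad\mathbb E\,y_i^2y_j^2\lesssim c_ic_j .$$
*(b) If $(H,\lambda)$ is regular, then $f\lesssim F+1/\lambda$, $\rho\lesssim1$, and $p_i\asymp\pi_i$.*

*Proof.* (a) Lemma 2(c) gives $F(m_1)\lesssim1/\lambda$. Lemma 1(b) gives $\bar F(m_1)\ge\bar F(\operatorname{tr}H)\gtrsim1$. Together these imply $\bar F(m_1)^{\lambda}\gtrsim1$. The bounds on $g$ and $\rho$ now follow from Lemma 2(c) and Eq. 3.

Let $\psi$ be the runner-up's value. Given $\psi$, (F3) yields
$$\Pr\{U>u\mid\psi\}=F(\psi-u)/F(\psi)\le e^{-uf(\psi)/F(\psi)}.$$
If $\nu\le\lambda$, then $(f/F)(\psi)\ge(f/F)(m_\tau)\gtrsim\tau\ge\nu^{-2}$. This event contributes $\lesssim\mathbb E\nu^4\lesssim1$ to $\mathbb EU^2$, because $F(\psi)\sim\mathrm{Beta}(2,\lambda-1)$.

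If $\nu>\lambda$, the other $\lambda-2$ values all exceed the $1/K_0$ quantile. Summing over the possible best pairs bounds this contribution by
$$\lambda^2\,\mathbb E(J_1-J_2)^2\,(1-1/K_0)^{\lambda-2}.$$
This is bounded, since $\mathbb E(J_1-J_2)^2=4s_1^2\le64\lambda^4$. The stated consequences follow from Eqs. 4 and 5.

(b) Regularity and (F1) give $\|f_\pi\|_\infty\lesssim1/\sigma$. By Eq. 1, $f\lesssim1/\lambda$ up to $m_1$. Thus $(f/F)(m_1)\lesssim1$, and (F3) gives $f\lesssim F$ beyond $m_1$. Therefore $\rho\lesssim\int(F+1/\lambda)g=2$, and Eq. 4 gives $p_i\lesssim\min(1,\Delta_i)$. ∎

### 4.2 Covariance Sensitivity

Perturb $H$ in a symmetric direction $D$. Put $Q(x)=x^TDx$ and $\mu(\psi)=\mathbb E[Q(z)\mid J(z)=\psi]$. The derivative of $F(\psi)$ is $-f(\psi)\mu(\psi)$, so that of $w(J(x))$ is $-g(J)(Q-\mu(J))$. Since $g$ is bounded, locally uniformly in $H$, the map $C(\cdot)$ is continuously differentiable, with
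$$\dot C=-\mathbb E\big[g(J)(Q-\mu(J))\,zz^T\big].\tag{8}$$

In the next two lemmas $D=\operatorname{diag}(\Delta_ie_i)$ with real numbers $e_i$, and $X_i=\pi_ie_i$. The first lemma shows that a change of shape must move the covariance.

**Lemma 4.** *If $X\perp\pi$, then $\mathbb E[g(J)(Q-\mu(J))^2]\gtrsim|X|^2$.*

*Proof.* Under the tilted law, $J$ and $Q$ become $\tilde J=\sum\pi_iz_i^2$ and $\tilde Q=\sum X_iz_i^2$. By Eq. 1 and Lemma 3(a), $gf\gtrsim\sigma f_\pi$ on $W$. It therefore suffices to show
$$\mathbb E\big[1_W(\tilde J)(\tilde Q-\mu(\tilde J))^2\big]\gtrsim|X|^2/\sigma.\tag{9}$$

Put $A=\sum\pi_j^2z_j^2$ and $B=\sum X_j\pi_jz_j^2$. The vector field $Y_i=z_i(X_iA-\pi_iB)$ satisfies
$$Y\cdot\nabla\tilde J=0,\qquad Y\cdot\nabla\tilde Q=\sum_{i,j}(X_i\pi_j-X_j\pi_i)^2z_i^2z_j^2,$$
$$P:=z\cdot Y-\operatorname{div}Y=A\sum X_i(z_i^2-1)-B\sum\pi_i(z_i^2-1).$$
For smooth compactly supported $h$, Gaussian integration by parts gives
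$$\mathbb E[h(\tilde J)P]=0,\qquad \mathbb E[h(\tilde J)\tilde QP]=\mathbb E[h(\tilde J)\,Y\cdot\nabla\tilde Q].$$
These identities extend to all bounded measurable $h$.

For $i\ne j$, (F4) and Lemma 1(b) give $\mathbb E[1_W(\tilde J)z_i^2z_j^2]\gtrsim1/\sigma$. Indeed, the two added exponential variables have means at most 2, so their sum is below $1/128$ with probability $\gtrsim1$. Since $\sum_{i,j}(X_i\pi_j-X_j\pi_i)^2=2\sigma^2|X|^2$, we obtain
$$\mathbb E\big[1_W(\tilde J)(\tilde Q-\mu(\tilde J))P\big]\gtrsim\sigma|X|^2.\tag{10}$$

The four factors in $P$ have $L^4$ norms $\lesssim\sigma^2$, $|X|$, $\sigma|X|$ and $\sigma$, respectively. Hence $\mathbb EP^2\lesssim\sigma^4|X|^2$. We claim that
$$\mathbb E[1_W(\tilde J)P^2]\lesssim\sigma^3|X|^2.\tag{11}$$
This is immediate if $\sigma<2$. Otherwise split the indices into residue classes modulo 3. Each class has $\sum\pi_i^2\ge(\sigma^2-2)/3\gtrsim\sigma^2$. Every term in the Hermite expansion of $P$ involves at most two coordinates. Thus $P$ is an orthogonal sum $P_0+P_1+P_2$, where $P_k$ does not depend on class $k$. Integrating over that class first, Lemma 1(c) gives $\mathbb E[1_W(\tilde J)P_k^2]\lesssim\mathbb EP_k^2/\sigma$. This proves Eq. 11.

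Eq. 9 follows from Eqs. 10 and 11 by the Cauchy–Schwarz inequality. ∎

The next lemma controls the effect of the perturbation on the margin. The derivative of $U$ is almost surely $V=Q(\text{runner-up})-Q(\text{winner})$. With $q=\mu f$, the signed measure $\mathbb E[V;U\in du]$ has density
$$\rho_V(u)=\lambda(\lambda-1)\int\big[f(\psi-u)q(\psi)-q(\psi-u)f(\psi)\big]\bar F(\psi)^{\lambda-2}\,d\psi .$$

**Lemma 5.** *If $(H,\lambda)$ is regular, then $|\rho_V(u)|\lesssim u|X|/\sigma$ for all $u>0$.*

*Proof.* Let $\zeta$ be the minimum of $\lambda-2$ independent values of $J$, with $\zeta=\infty$ if $\lambda=2$. Let $G(\zeta)$ be the integral, over $\psi\le\zeta$, of the absolute value of the bracket above. Then $|\rho_V(u)|\le\lambda^2\,\mathbb EG(\zeta)$.

Take $\nu=\nu(\zeta)$ and $\tau=\tau(\zeta)$. We have $\mathbb E\nu^6\lesssim1$, since $F(\zeta)\sim\mathrm{Beta}(1,\lambda-2)$ for $\lambda>2$. So it suffices to prove
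$$G(\zeta)\lesssim\nu^6\lambda^{-2}u|X|/\sigma.\tag{12}$$

Put $a_i=\Delta_i/(1+\tau\Delta_i)$. Then $\pi_i\le a_i\lesssim\nu^2\pi_i$, by Eq. 7 if $\tau>0$ and by Eq. 2 if $\tau=0$. Define $q_a$ using the coefficient vector $(a_ie_i)$, whose norm is $\lesssim\nu^2|X|$. Lemma 1(a) gives
$$\|f_a\|_\infty+\mathrm{TV}(f_a)\lesssim1/\sigma .$$
If $\sigma\ge2$, then $s_4(\pi)\ge\sigma/2$, so also $\mathrm{Lip}(f_a)\lesssim1/\sigma^2$. The same bounds hold for $q_a$ with an extra factor $\nu^2|X|$.

Subtracting a multiple of $f$ from $q$ does not change the bracket. Hence the bracket equals
$$\big(f_a(\psi-u)-f_a(\psi)\big)q_a(\psi)-\big(q_a(\psi-u)-q_a(\psi)\big)f_a(\psi)\tag{13}$$
times a tilting factor. For $\tau=0$ this factor is 1. For $\tau>0$, Eq. 1 bounds it by $(\sigma\nu/\lambda)^2e^{\tau(\psi-m_\tau)}$, and $\psi\le\zeta\le m_\tau$.

The expression in Eq. 13 has $L^1$ norm $\lesssim u\nu^2|X|/\sigma^2$. This proves Eq. 12 when $\tau=0$, since then $\nu>\lambda$. It also proves Eq. 12 when $\tau>0$ and $\sigma<2$. In the remaining case, the expression is uniformly $\lesssim u\nu^2|X|/\sigma^3$, and the exponential integrates to at most $1/\tau\le\nu^2$. Eq. 12 follows again. ∎

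For a symmetric matrix $R$, define
$$\|R\|_0^2=\sum_{i,j}\frac{R_{ij}^2}{c_ic_j},\qquad\|R\|_1^2=\sum_{i,j}\frac{R_{ij}^2}{c_ip_ic_jp_j},\qquad\|R\|_H=\|R\|_1+\frac{\sqrt n}\sigma\|R\|_0 .$$
The following lemma is the infinitesimal stability estimate for Eq. 6.

**Lemma 6.** *Let $(H,\lambda)$ be regular and let $D$ be any symmetric direction. Suppose that $\dot C=R-\gamma\,C(I-C)$ with $\gamma\in\mathbb R$. Then both $|\gamma|$ and the speed of $D$ are $\lesssim\|R\|_H$.*

*Proof.* Write $D_{ii}=\Delta_ie_i$ and $X_i=\pi_ie_i$. Adding a multiple of $H$ to $D$ changes neither $\dot C$ nor the speed, so we may assume $X\perp\pi$. By sign symmetry in Eq. 8, the diagonal part of $D$ affects only the diagonal of $\dot C$, and the off-diagonal part only its off-diagonal.

For $i\ne j$, Eq. 8, (F4) and Eq. 3 give $R_{ij}=-2D_{ij}\,\mathbb E\rho(T_i+T_j)$. By Lemma 3(a), the expectation is $\gtrsim c_ic_j$. Since $\Delta_ic_i\asymp p_i$,
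$$\frac{D_{ij}^2}{\Delta_i\Delta_j}\lesssim\frac{R_{ij}^2}{c_ip_ic_jp_j}.$$

We turn to the diagonal. Eq. 8 gives $\operatorname{tr}H\dot C=0$, that is, $\gamma\sum\Delta_ic_ip_i=\sum\Delta_iR_{ii}$. Hence $|\gamma|\lesssim\|R\|_0/\sigma$. Next, Lemma 4 and Eq. 8 give
$$|X|^2\lesssim-\sum_iD_{ii}\dot C_{ii}\lesssim\sum_i|X_i|\frac{|\dot C_{ii}|}{c_i}\lesssim|X|\big(\|R\|_0+|\gamma|\sigma\big),$$
so $|X|\lesssim\|R\|_0$.

If $\Delta_i\ge1$, then $|e_i|\le2|X_i|$. If $\Delta_i<1$, differentiate Eq. 4 along the diagonal part of $D$:
$$\dot C_{ii}=\frac1{2\Delta_i}\int_0^\infty e^{-u/2\Delta_i}\big(\rho_V(u)-e_i\,u\rho(u)\big)\,du .$$
By Lemma 5, the first term has size $\lesssim\Delta_i|X|/\sigma$. By Lemma 3(a), the coefficient of $-e_i$ is $\gtrsim\Delta_i$. Since $c_ip_i\asymp\Delta_i$ in this case,
$$|e_i|\lesssim\frac{|R_{ii}|}{c_ip_i}+|\gamma|+\frac{|X|}\sigma .$$
Summing the squares and using $\sigma\le\sqrt n$ completes the proof. ∎

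### 4.3 The Information in One Winner

We no longer assume $t=1$. The Fisher information of one winner in the direction $D$ is
$$\mathcal I=\mathbb E\Big[\frac{g^2}{w}(J)\,(Q-\mu(J))^2\Big]\le\mathbb E\Big[\frac{g^2}w(J)\,Q^2\Big].$$

**Lemma 7.** *Let $Q(x)=(a\cdot x)(b\cdot x)$ with $a,b\in\mathbb R^n$, and let $\Gamma=(I+tH)^{-1}$.*

*(a) If $(H,\lambda)$ is regular, then $\mathcal I\lesssim t^2(a^T\Gamma a)(b^T\Gamma b)$.*

*(b) If $n\ge4$, then $\mathcal I\lesssim\lambda S^{-1}|a|^2|b|^2$ for every $\lambda\ge2$.*

*Proof.* In both cases
$$f^2\lesssim A\,(F+1/\lambda)^2\bar F,$$
with $A=t^2$ in (a) and $A=\lambda/S$ in (b). In (a), this follows from Lemma 3(b) and (F3). In (b), any Lipschitz density satisfies $f^2\le2\,\mathrm{Lip}(f)\min(F,\bar F)$. We then use $\mathrm{Lip}(f)\lesssim1/S$ and $4F\le\lambda(F+1/\lambda)^2$.

With $\lambda'=\lfloor\lambda/2\rfloor$, it follows that
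$$g^2/w=\lambda(\lambda-1)^2\bar F^{\lambda-3}f^2\lesssim A\lambda(1+\lambda F)^2\bar F^{\lambda-2}\lesssim A\lambda'\bar F^{\lambda'-1}.$$
Hence $\mathcal I\lesssim A\,\mathbb EQ(y')^2$, where $y'$ is the winner among $\lambda'$ points.

If $\lambda'\ge2$, its tilt is at least $t/9$ by Lemma 2(a). Lemma 3(a) and sign symmetry then give $\mathbb E(a\cdot y')^4\lesssim(a^T\Gamma a)^2$. If $\lambda'=1$, the same bound holds because $ts_1\le36$. Apply the Cauchy–Schwarz inequality, and use $\Gamma\preceq I$ for (b). ∎

Part (b) explains why four factors appear in $S$. The information per evaluation is limited by the Lipschitz constant of $f$, and it takes four squares to make that density Lipschitz.

## 5 Sample Complexity

Throughout this section $0<\varepsilon\le\varepsilon_0$. The constants $\varepsilon_0$ and $K$ are absolute.

### 5.1 The Number of Generations

Put
$$M=\sum_i\frac1{\pi_i}=n+\frac{\operatorname{tr}H^{-1}}t .$$
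For regular pairs, Lemma 3 shows that $M\asymp\operatorname{tr}\,(I-C)^{-1}$.

**Theorem 3.** *Let $\lambda\ge2$ and $\lambda^2\ge s_1/s_2$.*

*(a) If $N\ge KM^2/\varepsilon^2$, the estimator of Eq. 6 satisfies $d(\hat H,H)\le\varepsilon$ with probability at least $0.9$. It also $\varepsilon$-learns near $H$.*

*(b) Every procedure that $\varepsilon$-learns near $H$ from $N$ winners has $N\ge M^2/(K\varepsilon^2)$.*

The hypothesis holds for every $\lambda\ge2$ unless $\Delta_1^2>15\sum_{i\ge2}\Delta_i^2$. The proof uses it only through regularity.

*Proof of (a).* Let $\delta=\|C^{\rm stat}-C\|_H$. By Lemma 3,
$$\mathbb E\|C^{\rm stat}-C\|_1^2\lesssim M^2/N,\qquad\mathbb E\|C^{\rm stat}-C\|_0^2\lesssim n^2/N .$$
Hölder's inequality gives $n^3\le\sigma^2M^2$, so $\mathbb E\delta^2\lesssim M^2/N$. By Markov's inequality, it remains to show that $d(\hat H,H)\lesssim\delta$ whenever $\delta$ is below a small constant.

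Let $C_\theta=C+\theta(C^{\rm stat}-C)$ for $\theta\in[0,1]$. If $\delta\le1/2$, then
$$C_\theta\succeq C/2,\qquad I-C_\theta\succeq(I-C)/2.\tag{14}$$
Starting from $(H_0,\alpha_0)=(H,1)$, we solve
$$C(H_\theta)^{-1}-I=\alpha_\theta(C_\theta^{-1}-I).\tag{15}$$

Consider the map $(\text{shape of }H',\alpha)\mapsto(C(H')^{-1}-I)/\alpha$. Its domain and target have equal dimension. By Lemma 6 with $R=0$, its differential is injective on the compact set
$$\Omega=\{d(H',H)\le1,\ \tfrac12\le\alpha\le2\}.$$
So Eq. 15 has a continuously differentiable solution for as long as that solution stays in $\Omega$.

Differentiating Eq. 15 gives the hypothesis of Lemma 6 at $H_\theta$, with
$$\gamma=\dot\alpha_\theta/\alpha_\theta,\qquad R=\alpha_\theta\,C(H_\theta)C_\theta^{-1}(C^{\rm stat}-C)C_\theta^{-1}C(H_\theta).$$
We claim that $\|R\|_{H_\theta}\lesssim\delta$ inside $\Omega$. By Eq. 15, the matrices $C(H_\theta)$ and $C_\theta$ commute. Their corresponding eigenvalues are comparable, as are those of $I-C(H_\theta)$ and $I-C_\theta$. Thus $\|R\|_0$ and $\|R\|_1$ are comparable to the same norms of $C^{\rm stat}-C$, computed with $C_\theta$.

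These squared norms have the form $Z\mapsto\operatorname{tr}(AZAZ)$, with $A=C_\theta^{-1}$ and $A=C_\theta^{-1}+(I-C_\theta)^{-1}$ respectively. This expression increases with $A\succeq0$, so Eq. 14 bounds it by four times its value at $\theta=0$. Finally, $\sigma$ changes by a bounded factor on $\Omega$. This proves the claim.

By Lemma 6, both $H_\theta$ and $\log\alpha_\theta$ move with speed $\lesssim\delta$. For small $\delta$, the solution therefore stays in the interior of $\Omega$ up to $\theta=1$. By Theorem 2 its endpoint is $\hat H$, and so $d(\hat H,H)\lesssim\delta$.

The last assertion of (a) holds because regularity and the order of $M$ are preserved within distance 1 of $H$. ∎

*Proof of (b).* We set up Assouad's construction with general weights, to reuse it in Theorem 4. Let $0<\beta_1\le\dots\le\beta_n$ have sum 1, and let $\mathcal P=\{(i,j):i<j\}\cup\{(n,n)\}$. Since $\beta_i^2\le\beta_i\beta_n$, we have $\sum_{\mathcal P}\beta_i\beta_j\ge1/3$.

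Let $E^{ij}$ be the symmetric matrix of the form $2x_ix_j$. For $\xi\in\{0,1\}^{\mathcal P}$ and small $\eta>0$, put
$$E_\xi=\eta\sum_{\mathcal P}\xi_{ij}\sqrt{\beta_i\beta_j}\,E^{ij},\qquad H_\xi=H^{1/2}(I+E_\xi)H^{1/2}.$$
Then $\|E_\xi\|_F\le2\eta$. Let $\ell(\xi,\xi')$ be the Hamming distance with weights $\beta_i\beta_j$, normalized to have maximum 1.

For a suitable $\alpha$, the matrix $\alpha(I+E_{\xi'})-(I+E_\xi)$ has Frobenius norm $\lesssim d(H_\xi,H_{\xi'})$. Its $(1,1)$ entry is $\alpha-1$. Its off-diagonal entries and its $(n,n)$ entry then give
$$d(H_\xi,H_{\xi'})\gtrsim\|E_\xi-E_{\xi'}\|_F\gtrsim\eta\sqrt{\ell(\xi,\xi')}.$$
Take $\eta$ to be a large constant multiple of $\varepsilon$, so that $d(H_\xi,H_{\xi'})\le2\varepsilon$ forces $\ell\le0.1$.

Round the procedure's output to the nearest $H_{\hat\xi}$. Then $\mathbb E\,\ell(\hat\xi,\xi)\le0.4$ for every true $\xi$. Averaging over uniform $\xi$, some bit is guessed with error probability at most $0.4$. Hence, for some $\xi,\xi'$ differing in a single bit $(i,j)$, the laws of the observations have total variation distance at least $0.2$. Their Hellinger affinity $\mathcal A=\int\sqrt{dP\,dP'}$ therefore satisfies
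$$1-\mathcal A\ge1/50.\tag{16}$$

The segment from $H_\xi$ to $H_{\xi'}$ has direction
$$Q(x)=\pm2\eta\sqrt{\beta_i\beta_j\Delta_i\Delta_j}\;x_ix_j.\tag{17}$$
For a single winner, $1-\mathcal A\le\frac18\sup\mathcal I$, with the supremum taken along the segment. The segment lies between $H/2$ and $2H$ in the matrix order, so $t$, $\Gamma$ and $S$ change along it by bounded factors.

Choose $\beta_i=1/(M\pi_i)$. Lemma 7(a) gives $\mathcal I\lesssim\eta^2\beta_i\beta_j\pi_i\pi_j=\eta^2/M^2$. Affinities multiply over independent winners, so Eq. 16 implies $N\eta^2/M^2\gtrsim1$. ∎

### 5.2 The Number of Evaluations

The learner may now choose the population size of each generation after seeing all earlier winners. Its total budget is $B$ evaluations. Define
$$\boxed{\ \mathcal K(H)=\sqrt{s_1s_2s_3s_4}\;(\operatorname{tr}H^{-1})^2,\qquad\lambda^*(H)=\sqrt{s_1s_2s_3/s_4^3}\ }$$

**Theorem 4.** *Let $n\ge4$, and let $H$ be any positive definite matrix.*

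*(a) Every procedure that $\varepsilon$-learns near $H$ has $B\gtrsim\mathcal K(H)/\varepsilon^2$.*

*(b) For any $\lambda\ge2$ with $\lambda\asymp\lambda^*(H)$, the estimator of Eq. 6 $\varepsilon$-learns near $H$ with $B\lesssim\mathcal K(H)/\varepsilon^2$.*

*(c) A single procedure, given only $n$ and $B$, achieves $d(\hat H,H)\le\varepsilon$ with probability at least $0.8$ whenever*
$$B\ge K\big(\mathcal K(H)/\varepsilon^2+n^2\lambda^*\log^2(2\lambda^*)\big).$$

*Proof.* (a) Use the construction above with $\beta_i=1/(\Delta_i\operatorname{tr}H^{-1})$. By Eq. 17 and Lemma 7(b), a generation of size $\lambda$ has affinity at least $1-h\lambda$, where $h\lesssim\eta^2/\mathcal K(H)$ does not depend on $\lambda$.

Fix the learner's internal randomness. If $hB\le1$, induction on the remaining budget shows that the whole transcript has affinity at least $1-hB$. The inductive step is
$$(1-h\lambda)(1-h(B-\lambda))\ge1-hB .$$
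Eq. 16 now gives $hB\ge1/50$.

(b) Since $\lambda^{*2}\ge s_1/s_2$, the pair is regular. Eq. 2 gives $ts_4\gtrsim1$. Also $s_4\operatorname{tr}H^{-1}\ge n-3\ge n/4$, and hence $M\lesssim s_4\operatorname{tr}H^{-1}$. Thus
$$\lambda M^2\lesssim\lambda^*s_4^2(\operatorname{tr}H^{-1})^2=\mathcal K(H),$$
and the proof of Theorem 3(a) applies.

(c) Let $L(\lambda)=(\sum_{i\ge4}p_i^2)^{1/2}$. This is the Frobenius distance from $I-C$ to the matrices of rank at most 3. We first prove
$$L(\lambda)\ge\tfrac14\ \Rightarrow\ \lambda\gtrsim\lambda^*,\qquad L(\lambda)\le\tfrac34\ \Rightarrow\ \lambda\lesssim\lambda^*.\tag{18}$$

Since $f^2\lesssim F/S$, Eq. 3 gives $\rho\lesssim S^{-1/2}\int F^{1/2}g\lesssim\sqrt{\lambda/S}$. By Eq. 4, $p_i\lesssim\Delta_i\sqrt{\lambda/S}$. So $L(\lambda)\lesssim\sqrt{\lambda/\lambda^*}$, which is the first implication.

If $L(\lambda)\le3/4$, then $c_4\ge1/4$, and Lemma 3(a) gives $t\Delta_4\lesssim1$. The same lemma then gives $p_i\gtrsim t\Delta_i$ for $i\ge4$, so $ts_4\lesssim1$. By Lemma 2(b), $\lambda=\Lambda(t)\lesssim\lambda^*$. This is the second implication.

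The procedure is as follows.

1. For $k=1,2,\dots$, run $1000\,n^2k^2$ generations with $\lambda=2^k$. Let $\hat L_k$ be the distance from the resulting $I-C^{\rm stat}$ to the matrices of rank at most 3. Stop at the first $k$ with $\hat L_k\ge1/2$. If this step would exceed $B/2$ evaluations, output $I$.
2. Run $\lfloor B/2^{k+1}\rfloor$ fresh generations with $\lambda=2^k$, and apply Eq. 6.

By Eq. 5, $\mathbb E\|C^{\rm stat}-C\|_F^2\le3n^2/N$. Markov's inequality and a union bound show that, with probability at least $0.9$, we have $|\hat L_k-L(2^k)|\le1/4$ for all $k$. On this event, Eq. 18 shows that Step 1 stops with $2^k\asymp\lambda^*$, at cost $\lesssim n^2\lambda^*\log^2(2\lambda^*)$. Step 2 then succeeds with probability at least $0.9$, as in (b). ∎

## 6 Case Study

We evaluate the formulas on three families of landscapes, with $n\ge8$ even.

**(H-1) Condition number 2.** Let half of the eigenvalues equal 2 and half equal 1. Every $\lambda\ge2$ is regular, and $\pi_i\asymp\sigma/\sqrt n$. Lemma 2(a) gives $\sigma^2\asymp\min(n,\log\lambda)$. By Theorem 3, the optimal number of generations is
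$$N\asymp\big(n^2+n^3/\log\lambda\big)/\varepsilon^2 .$$
In particular, $\lambda=2$ costs $\Theta(n^3/\varepsilon^2)$ evaluations, which is optimal.

For comparison, Lemma 3(b) gives $p_i\lesssim\sqrt{(\log\lambda)/n}$. So, for a small absolute constant $c$ and all $\lambda\le e^{cn}$, we have $\frac34I\preceq C\preceq I$. Then $HC$ has condition number at least $3/2$. Reading $C^{-1}$ as the Hessian thus requires an exponential population, even if $C$ is known exactly.

**(H-2) A few stiff directions.** Let $k$ eigenvalues equal $r\sqrt n$, with $r\ge1$, and let the others equal 1. Up to constants:

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\lambda^*$ | $1$ | $r^{1/2}$ | $r$ | $r^{3/2}$ | $1$ |
| $\mathcal K$ | $n^3$ | $r^{1/2}n^3$ | $rn^3$ | $r^{3/2}n^3$ | $r^2n^3$ |

For $k=2,3,4$, Theorem 3 shows that $\lambda=2$ costs $\Theta(r^2n^3/\varepsilon^2)$ evaluations. A large population therefore saves a power of $r$ when $k=2$ or $3$, and at most a constant factor when $k=4$.

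**(H-3) The cigar.** For $H=\operatorname{diag}(\kappa,\dots,\kappa,1)$ with $\kappa\ge1$, we get $\lambda^*\asymp1$ and $\mathcal K\asymp n(n+\kappa)^2$. No choice of population sizes avoids the quadratic dependence on $\kappa$.

## 7 Conclusion

In the passive model of [1], the winners' covariance determines the shape of the Hessian at every population size $\lambda\ge2$. Inverting it by Eq. 6, at a population size of order $\lambda^*$, is optimal up to an absolute constant among all procedures that see only the winners. A population of two is already optimal whenever $s_4\asymp s_1$, that is, whenever a constant fraction of $\|H\|_F$ survives the removal of the three largest eigenvalues.

Two questions remain open. First, Theorem 3 does not give the number of generations when one eigenvalue dominates and $\lambda^2<s_1/s_2$, although the lower bound of Theorem 4 does cover these population sizes. Second, we have counted evaluations only, and have not analyzed the computational cost of solving Eq. 6.
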